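\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\Occ}{\mathsf{Occ}}
\newcommand{\Inf}{\mathsf{Inf}}
\newcommand{\MP}{\mathsf{MP}}
\newcommand{\sig}{\mathsf{sig}}
\newcommand{\wnego}{\mathsf{wnego}}
\newcommand{\cnego}{\mathsf{cnego}}
\newcommand{\lCons}{\lambda\mathsf{Cons}}
\newcommand{\bsigma}{\bar{\sigma}}
\newcommand{\out}[1]{\langle\bar{\sigma}_{\|#1}\rangle}
\newcommand{\up}{{\uparrow}}
\newcommand{\CC}{\mathcal{C}}

\title{Weak Subgame-Perfect Equilibria in Semilinear Mean-Payoff Games}
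\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a weak subgame-perfect equilibrium (weak SPE), no player can gain, after any history, by changing finitely many moves. We study pure weak SPEs in deterministic turn-based games on finite graphs. Brice recently characterised their outcomes in prefix-linear games that satisfy a steadiness assumption, and deduced that their constrained existence problem is $\NP$-complete in mean-payoff games.

We refine his weak negotiation function so that the characterisation holds in all prefix-linear games. We then prove that the problem remains in $\NP$ for \emph{semilinear} objectives. These are lexicographically ordered, piecewise affine and possibly discontinuous functions, given by circuits, of any number of mean payoffs and of the set of vertices seen infinitely often. For those objectives, a theorem of Velner makes the same problem undecidable for Nash equilibria and for SPEs, and a weak SPE that meets the constraint may need infinitely many distinct punishments.

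We also sharpen the lower bound. In ordinary mean-payoff games, with rewards written in binary, the problem is $\NP$-hard with two players, and solvable in polynomial time with one.
\end{abstract}

\section{Introduction}

\paragraph{Weak subgame-perfect equilibria.}
A Nash equilibrium (NE) of a sequential game may rest on threats that nobody would want to carry out. Subgame-perfect equilibria (SPEs) exclude such threats by imposing the equilibrium condition after every history. Weak SPEs, introduced in~\cite{BBMR}, do the same, but only against deviations that alter finitely many moves. Unlike SPEs, they exist in all prefix-independent games on finite graphs~\cite{BLPR}. The algorithmic question is then that of \emph{constrained existence}: is there a weak SPE whose payoffs satisfy a given specification?

\paragraph{The weak negotiation function.}
That problem is in $\NP$ for the usual prefix-independent $\omega$-regular objectives, such as parity, Rabin and Muller conditions~\cite{BBGR}. Brice~\cite{Brice} proved it $\NP$-complete in mean-payoff games. His tool, the weak negotiation function, acts on labellings of the vertices by numbers. Its fixed points describe weak SPE outcomes in prefix-linear games, provided that the game has \emph{steady weak negotiation}, a condition on the attainment of certain infima. The matching lower bound comes from a reduction~\cite{BRV} in which the number of players grows with the instance.

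\paragraph{Richer objectives.}
One mean payoff per player is often too little. An agent may want to maximise its throughput provided that its average consumption stays strictly below a limit, or to maximise the worst of several rates, or to satisfy a liveness condition first and save costs second. For NEs and SPEs, such combinations quickly lead to undecidability: one cannot even determine the winner of a zero-sum game whose objective is a Boolean combination of mean-payoff conditions~\cite{Velner}. They also break the known methods for weak SPEs, because a harshest punishment need no longer exist. We show that they nevertheless leave the complexity of weak SPEs unchanged.

\paragraph{Contributions and structure.}
Throughout, games are turn-based and deterministic, and strategies are pure. Section~\ref{sec:background} defines \emph{semilinear games}, which include all the objectives above. Section~\ref{sec:wnego} recalls the results of~\cite{Brice} and shows why they do not apply to that class.

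In Section~\ref{sec:cuts}, we label vertices by upward-closed sets of payoffs instead of numbers. This removes the steadiness assumption from the characterisation of weak SPEs in prefix-linear games (Theorem~\ref{thm:char}).

Section~\ref{sec:algo} contains our main result (Theorem~\ref{thm:main}). Given a semilinear game, one can compute in polynomial time an existential formula of linear arithmetic that defines its set of weak SPE payoffs. Constrained existence is therefore in $\NP$, with the numbers of players and of reward functions part of the input. The same problem is undecidable for NEs and SPEs in semilinear games, and for weak SPEs in total-payoff games.

In Section~\ref{sec:two}, we prove $\NP$-hardness for ordinary mean-payoff games with two players and rewards in binary, and give a polynomial-time algorithm for one player (Theorem~\ref{thm:two}). Thus the problem is $\NP$-complete for every class that lies between two-player mean-payoff games and semilinear games.

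\section{Background}\label{sec:background}

\subsection{Games and strategies}

A \emph{game} consists of a finite set $\Pi$ of players, a finite directed graph $(V,E)$ in which each vertex has a successor, an owner $i(v)\in\Pi$ for each vertex $v$, and a payoff function $\mu_i$ for each player $i$. \emph{Plays} are infinite paths and \emph{histories} are finite ones. Each $\mu_i$ maps plays to a totally ordered set $O$. We write $\Occ(\pi)$ for the set of vertices of a play $\pi$, and $\Inf(\pi)$ for the set of those it visits infinitely often.

The game is \emph{prefix-independent} if $\mu_i(h\pi)=\mu_i(\pi)$ for every player $i$ and play $h\pi$. It is \emph{prefix-linear} if, for every player $i$, history $hv$ and plays $\pi,\pi'$ from $v$, we have $\mu_i(\pi)\le\mu_i(\pi')$ exactly when $\mu_i(h\pi)\le\mu_i(h\pi')$. The first property implies the second.

Fix an initial vertex $v_0$. A \emph{strategy profile} $\bsigma$ maps each history $hv$ from $v_0$ to a successor of $v$. The strategy of player $i$ is its restriction to the histories with $i(v)=i$. We write $\out{hv}$ for the play from $v$ that $\bsigma$ generates after the history $hv$, and call $\out{v_0}$ the \emph{outcome} of $\bsigma$.

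\subsection{Equilibria}

A profile is an \emph{NE} if no player gets a greater payoff by changing strategy alone. It is an \emph{SPE} if this remains true after each history from $v_0$. It is a \emph{weak SPE} if, after each such history, no player gets a greater payoff by changing strategy on finitely many histories.

\begin{proposition}[\cite{BBMR,BLPR}]\label{prop:oneshot}
In a prefix-linear game, $\bsigma$ is a weak SPE if and only if, for every history $hv$ from $v_0$ and every edge $vw$,
\[
\mu_{i(v)}\big(v\out{hvw}\big)\le\mu_{i(v)}\big(\out{hv}\big).
\]
\end{proposition}

Indeed, these inequalities say that changing one move is never profitable. If they hold and a player departs from $\bsigma$ finitely often along a play, then undoing the last departure cannot lower that player's payoff, and one concludes by induction.

\subsection{Semilinear games}

For a reward function $r\colon E\to\QQ$ and a play $\pi$, let
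\[
\MP_r(\pi)=\liminf_{n\to\infty}\frac1n\sum_{k<n}r(\pi_k\pi_{k+1}).
\]
In a \emph{mean-payoff game}, each $\mu_i$ has the form $\MP_{r_i}$. All rational numbers are written in binary.

A \emph{linear circuit} is an acyclic circuit over $\RR$ with four kinds of gates: rational constants, additions, multiplications by a rational constant, and selections. A selection maps $(x,y,z)$ to $y$ if $x\ge0$, and to $z$ otherwise.

\begin{definition}[Semilinear game]
A \emph{semilinear game} is given by its players, graph and owners, by reward functions $r^1,\dots,r^d$ with $d\ge1$, and by a linear circuit $\Phi$ with $m$ outputs per player. The \emph{signature} of a play is
\[
\sig(\pi)=\big(\MP_{r^1}(\pi),\dots,\MP_{r^d}(\pi),\mathbf 1_{\Inf(\pi)}\big)\in\RR^d\times\{0,1\}^V .
\]
The payoff of player $i$ is $\mu_i(\pi)=\Phi_i(\sig(\pi))\in\RR^m$, where $\RR^m$ is ordered lexicographically.
\end{definition}

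These games are prefix-independent. Their payoffs are bounded, since each gate is bounded on bounded inputs.

Linear circuits compute minima, maxima, strict and weak comparisons, and Boolean operations. Moreover, the limit superior of the averages of $r$ is $-\MP_{-r}$. The class therefore contains both kinds of mean payoff, the mean-payoff expressions of~\cite{CDEHR}, and parity, Rabin, Streett and Muller conditions. It is closed under case distinctions and lexicographic combinations.

\subsection{The constrained existence problem}

\begin{definition}[Constrained existence]
Given a semilinear game, a vertex $v_0$ and a linear circuit $\Psi$ with one output, is there a weak SPE from $v_0$ whose outcome $\pi$ satisfies $\Psi(\sig(\pi))\ge0$?
\end{definition}

The problem is defined likewise for NEs and SPEs. The constraints of~\cite{Brice}, which prescribe an interval for each player's payoff, are a special case. All our lower bounds use such \emph{interval constraints}.

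\section{The weak negotiation function}\label{sec:wnego}

\subsection{Definition and known results}

Suppose that payoffs are real, and let $\lambda\colon V\to\RR\cup\{\pm\infty\}$. A play $\pi$ is \emph{$\lambda$-consistent} if each suffix $\pi_{\ge n}$ gives the owner of $\pi_n$ at least $\lambda(\pi_n)$. Writing $\lCons(w)$ for the set of such plays from $w$, Brice defines
\[
\wnego(\lambda)(v)=\max_{vw\in E}\ \inf_{\chi\in\lCons(w)}\mu_{i(v)}(v\chi).
\]
The game has \emph{steady weak negotiation} if, for every $\lambda$ and every edge $vw$ with $\lCons(w)\neq\emptyset$, some $\chi\in\lCons(w)$ satisfies $\mu_{i(v)}(v\chi)\le\wnego(\lambda)(v)$.

\begin{theorem}[\cite{Brice}]\label{thm:brice}
In a prefix-linear game with real payoffs and steady weak negotiation, the weak SPE outcomes are the plays that are consistent with some fixed point of $\wnego$. In mean-payoff games with interval constraints, constrained existence of weak SPEs is $\NP$-complete.
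\end{theorem}

\subsection{History of the concept}

Supporting a play by the worst equilibrium continuations goes back to Abreu~\cite{Abreu}, and describing equilibria by a self-generating set to Abreu, Pearce and Stacchetti~\cite{APS}. For weak SPEs, Brihaye, Bruy\`ere, Meunier and Raskin~\cite{BBMR} gave a general characterisation, which attaches a set of plays to each history and prunes those sets transfinitely. The existence proof of~\cite{BLPR} labels vertices by finite sets of payoffs. The weak negotiation function, modelled on the negotiation function for SPEs~\cite{BRV}, keeps one number per vertex.

The $\NP$ algorithms of~\cite{BBGR} and~\cite{Brice} use certificates of the same shape. They consist of the outcome and of polynomially many punishing plays, which are reused after every deviation.

\subsection{Two obstacles}

In the next two semilinear games, a \emph{dial} is a pair of vertices that carry all four possible edges and have no other outgoing edge. The \emph{setting} of a play that ends in a dial is the lower frequency of the first vertex if that frequency is positive, and $1$ otherwise. The possible settings form the interval $(0,1]$. A \emph{sink} is a vertex whose only outgoing edge is a loop.

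\begin{example}[Numbers do not suffice]
Player $1$ owns only the vertex $v$, and chooses there between a sink, with payoff $0$, and a dial, whose setting is the payoff. Player $2$ owns the other vertices and always gets $0$. The constant labelling $0$ is a fixed point of $\wnego$, and the play from $v$ to the sink is consistent with it. That play is not a weak SPE outcome, since moving to the dial is profitable whatever happens next.
\end{example}

\begin{example}[Finitely many plays do not suffice]\label{ex:infinite}
Consider a cycle $a\to c\to b\to d\to a$, where $a,b,c,d$ belong to players $1,2,3,4$ respectively. From $a$ one may also move to a dial $A$, from $b$ to a dial $B$, and from $c$ and $d$ to a sink. Player $3$ owns the dials and the sink. With setting $t$, the payoff vector is $(t,2t,-1,0)$ in $A$ and $(2t,t,0,-1)$ in $B$. Every other play yields $(3,3,0,0)$.

Some weak SPE from $a$ has an outcome that ends in $A$. After $n$ full turns of the cycle, let player $1$ move to $A$, where the setting will be $4^{-n}$, and let player $2$ move to $B$, where it will be $4^{-n}/2$. Let players $3$ and $4$ stay on the cycle. Then each inequality of Proposition~\ref{prop:oneshot} is an equality.

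Now take any weak SPE, and suppose that after some history ending in $a$ it generates a play that ends in $A$ with setting $t$. The play generated after a move to $c$ gives player $1$ at most $t$, so it ends in a dial. That dial is not $A$, since player $3$ would then prefer the sink. Hence the play goes through $b$ and ends in $B$ with setting at most $t/2$. Symmetrically, the play generated after a move from there to $d$ goes through $a$ and ends in $A$ with setting at most $t/4$. Every weak SPE from $a$ that gives player $3$ the payoff $-1$ therefore uses infinitely many payoff vectors.
\end{example}

\section{Negotiation with cuts}\label{sec:cuts}

\subsection{Definition and first properties}

A \emph{cut} is an upward-closed subset of $O$, possibly empty. We write $\up X$ for the upward closure of $X\subseteq O$. From now on, a \emph{requirement} $\lambda$ maps each vertex to a cut. A play $\pi$ is \emph{$\lambda$-consistent} if $\mu_{i(\pi_n)}(\pi_{\ge n})\in\lambda(\pi_n)$ for all $n$, and $\lCons(w)$ again denotes the set of such plays from $w$.

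\begin{definition}[Negotiation with cuts]
For a requirement $\lambda$, let
\[
\cnego(\lambda)(v)=\bigcap_{vw\in E}\up\big\{\mu_{i(v)}(v\chi)\mid\chi\in\lCons(w)\big\}.
\]
We call $\lambda$ \emph{stable} if $\lambda(v)\subseteq\cnego(\lambda)(v)$ for every $v$.
\end{definition}

In other words, $\lambda$ is stable if, for every edge $vw$ and every $c\in\lambda(v)$, some consistent play $\chi$ from $w$ satisfies $\mu_{i(v)}(v\chi)\le c$. The punishment $\chi$ may depend on $c$.

The map $\cnego$ is monotone for pointwise inclusion. By the Knaster--Tarski theorem, the union $\lambda^\star$ of all stable requirements is a fixed point, and it is the least demanding one.

\subsection{A characterisation of weak SPEs}

The following proof has the same outline as those of~\cite{BBMR,Brice}.

\begin{theorem}\label{thm:char}
In a prefix-linear game, the following are equivalent for a play $\pi$ from $v_0$:
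\begin{enumerate}
\item $\pi$ is the outcome of a weak SPE;
\item $\pi$ is consistent with some stable requirement;
\item $\pi$ is consistent with the fixed point $\lambda^\star$ of $\cnego$.
\end{enumerate}
\end{theorem}

\begin{proof}
The last two statements are equivalent by the definition of $\lambda^\star$.

Let $\bsigma$ be a weak SPE with outcome $\pi$, and put
\begin{equation}\label{eq:lambda}
\lambda(v)=\up\big\{\mu_{i(v)}(\out{hv})\mid hv\text{ is a history from }v_0\big\}.
\end{equation}
The suffixes of a play $\out{hv}$ are plays of the same form. Hence all these plays, including $\pi$, are $\lambda$-consistent. Let $vw$ be an edge and let $c\in\lambda(v)$. For some history $hv$, Proposition~\ref{prop:oneshot} gives
\[
c\ge\mu_{i(v)}(\out{hv})\ge\mu_{i(v)}(v\out{hvw}).
\]
So $\lambda$ is stable.

Conversely, let $\lambda$ be stable and let $\pi$ be $\lambda$-consistent. We attach to each history $hv$ from $v_0$ a consistent play $\pi^{hv}$ from $v$, by induction on its length. Set $\pi^{v_0}=\pi$. If $w$ is the second vertex of $\pi^{hv}$, define $\pi^{hvw}$ by $\pi^{hv}=v\pi^{hvw}$. For any other successor $w$, apply stability to $c=\mu_{i(v)}(\pi^{hv})\in\lambda(v)$. This provides a consistent play $\pi^{hvw}$ from $w$ with $\mu_{i(v)}(v\pi^{hvw})\le\mu_{i(v)}(\pi^{hv})$.

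Let $\bsigma(hv)$ be the second vertex of $\pi^{hv}$. Then $\out{hv}=\pi^{hv}$ for every history, and $\bsigma$ is a weak SPE by Proposition~\ref{prop:oneshot}.
\end{proof}

\begin{remark}
Under steady weak negotiation, a fixed point $\tau$ of $\wnego$ yields the stable requirement $v\mapsto\{c\in\RR\mid c\ge\tau(v)\}$. One thus recovers the implication of Theorem~\ref{thm:brice} for which steadiness was assumed.
\end{remark}

\section{Algorithms}\label{sec:algo}

We fix a semilinear game. By Example~\ref{ex:infinite}, an algorithm cannot list the punishing plays. We show instead that the cuts we need have finitely many parameters, and that the punishments for each edge can be described along a single line segment.

\subsection{Linear formulas}

A \emph{linear formula} is an existentially quantified Boolean combination of inequalities $A\ge0$, where each $A$ is an affine expression with rational coefficients in real variables. Satisfiability of linear formulas is in $\NP$. One guesses the truth values of the inequalities, and solves the resulting system of strict and weak inequalities by linear programming~\cite{Schrijver}.

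With one quantified variable per gate, the graph of a linear circuit is defined by a linear formula of polynomial size. We encode sets of vertices by variables in $\{0,1\}$. Since Boolean circuits are linear circuits, every polynomial-time property of such sets is expressed by a linear formula computable in polynomial time.

The next lemma uses the device of symbolic infinitesimals, familiar from quantifier elimination~\cite{LW}.

\begin{lemma}\label{lm:small}
Given a linear formula $\varphi(\bar p,t)$, one can compute in polynomial time a linear formula $\varphi^+(\bar p)$ that holds exactly when $\varphi(\bar p,t)$ holds for all sufficiently small $t>0$.
\end{lemma}

\begin{proof}
Write $\varphi=\exists\bar y\,\psi(\bar p,t,\bar y)$, with $\psi$ quantifier-free. Substituting $\bar y+t\bar y'$ for $\bar y$ turns each inequality of $\psi$ into one of the form $A_0(\bar p,\bar y)+tA_1(\bar y')\ge0$, with $A_0$ and $A_1$ affine. For fixed $\bar p,\bar y,\bar y'$ and all sufficiently small $t>0$, its truth value is that of
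\[
A_0>0\ \vee\ (A_0=0\wedge A_1\ge0).
\]
Let $\psi^+$ be obtained from $\psi$ by these replacements, and let $\varphi^+=\exists\bar y\,\exists\bar y'\,\psi^+$. If $\varphi^+(\bar p)$ holds, then $\bar y+t\bar y'$ witnesses $\varphi(\bar p,t)$ for all small $t>0$.

Conversely, fix $\bar p$ and suppose that $\varphi(\bar p,t)$ holds for all small $t>0$. The set of pairs $(t,\bar y)$ that satisfy $t>0$ and $\psi$ is a finite union of sets, each defined by a conjunction of strict and weak affine inequalities that includes $t>0$. One of them, say $K$, contains points with arbitrarily small $t$.

Let $\overline K$ be the polyhedron obtained by making all the inequalities of $K$ weak. The linear function $t$ has infimum $0$ on $\overline K$, and hence attains it at some point $(0,\bar y)$. Pick $(t_1,\bar y_1)\in K$ and set $\bar y'=(\bar y_1-\bar y)/t_1$. For $0<t\le t_1$, the point $(t,\bar y+t\bar y')$ is a convex combination of a point of $\overline K$ and a point of $K$, with positive weight on the latter. It therefore lies in $K$. So $\psi^+(\bar p,\bar y,\bar y')$ holds.
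\end{proof}

\subsection{Describing plays}

The next lemma is a variant of known descriptions of mean-payoff vectors~\cite{CDEHR,UW}. We prove the form that we need.

\begin{lemma}\label{lm:plays}
For each vertex $w$, one can compute in polynomial time a linear formula $\mathsf{Play}_w(S,s)$ stating that some play $\pi$ from $w$ satisfies $\Occ(\pi)\subseteq S$ and $\sig(\pi)=s$.
\end{lemma}

\begin{proof}
A \emph{circulation on $I\subseteq V$} is a nonnegative vector $f\in\RR^E$ of sum $1$, supported by $E\cap I^2$, whose inflow equals its outflow at each vertex. Write $s=(z_1,\dots,z_d,\mathbf 1_I)$. We claim that the desired play exists if and only if:
\begin{enumerate}
\item[(i)] $I$ is a nonempty subset of $S$, induces a strongly connected graph, and is reachable from $w$ by a path within $S$;
\item[(ii)] there are circulations $f^1,\dots,f^d$ on $I$ such that $z_k=\min_j r^k\cdot f^j$ for each $k$.
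\end{enumerate}
Both conditions are expressed by linear formulas computable in polynomial time, so the claim suffices.

Given the play, (i) is clear. For each $j$, choose a sequence of prefixes along which the average of $r^j$ tends to $z_j$ and the vector of edge frequencies converges. Its limit $f^j$ is a circulation on $I$. We have $r^j\cdot f^j=z_j$, and $r^k\cdot f^j\ge z_k$ for all $k$. This gives (ii).

Conversely, assume (i) and (ii). Fix a closed walk in $I$ that visits all of $I$. Write each $f^j$ as a nonnegative combination $\sum_c\beta^j_c\mathbf 1_c$ of simple cycles of $I$. Inserting $\lfloor n\beta^j_c\rfloor$ copies of each cycle $c$ into the fixed walk gives a closed walk $W^j_n$ whose vector of edge counts is $nf^j+O(1)$.

Define $j(n)\in\{1,\dots,d\}$ by $j(n)\equiv q\pmod d$ when $q!\le n<(q+1)!$. Let $\pi$ go from $w$ to the base point of the walks within $S$, and then follow $W^{j(1)}_1W^{j(2)}_2\cdots$. We have $\Occ(\pi)\subseteq S$ and $\Inf(\pi)=I$.

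A prefix that ends in the $N$th walk has length $N^2/2+O(N)$ and edge counts $\sum_{n<N}nf^{j(n)}+O(N)$. Its frequency vector is thus within $o(1)$ of the convex hull of the $f^j$. For $N=(q+1)!$, it is within $o(1)$ of $f^{j(q!)}$, so every $f^j$ is a limit point. Hence $\MP_{r^k}(\pi)=\min_jr^k\cdot f^j=z_k$ for each $k$.
\end{proof}

\subsection{Describing cuts}

Let $e_1,\dots,e_m$ be the standard basis of $\RR^m$, and let $e_0=0$. All comparisons of tuples below are lexicographic. For $a\in\RR^m$ and $0\le k\le m$, define the cut
\[
U(a,k)=\{x\in\RR^m\mid x\ge a+te_k\text{ for some }t>0\}.
\]
Thus $U(a,0)$ is defined by $x\ge a$. For $k\ge1$, the cut $U(a,k)$ is defined by $(x_1,\dots,x_k)>(a_1,\dots,a_k)$.

\begin{lemma}\label{lm:cuts}
If $X\subseteq\RR^m$ is nonempty and bounded in every coordinate, then $\up X=U(a,k)$ for some $a$ and $k$.
\end{lemma}

\begin{proof}
Let $X_0=X$. For $k=1,\dots,m$, as long as $X_{k-1}$ is nonempty, put $a_k=\inf\{x_k\mid x\in X_{k-1}\}$ and $X_k=\{x\in X_{k-1}\mid x_k=a_k\}$. If none of these sets is empty, then $a$ is the least element of $X$, and $\up X=U(a,0)$.

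Otherwise, let $X_k$ be the first empty one, and complete $a$ with zeros. Every $x\in X$ satisfies $(x_1,\dots,x_k)>(a_1,\dots,a_k)$, so $\up X\subseteq U(a,k)$. For each $t>0$, some $x\in X_{k-1}$ has $x_k<a_k+t$, and hence $x<a+te_k$. So $U(a,k)\subseteq\up X$.
\end{proof}

\subsection{Conclusion}

\begin{theorem}\label{thm:main}
Given a semilinear game and a vertex $v_0$, one can compute in polynomial time a linear formula that defines the set of signatures of weak SPE outcomes from $v_0$, and hence one that defines their payoff vectors. In particular, constrained existence of weak SPEs in semilinear games is in $\NP$.
\end{theorem}

\begin{proof}
We may assume that every vertex is reachable from $v_0$. Let $\bar p$ consist of variables $a_v\in\RR^m$ and $k_v\in\{0,\dots,m\}$ for $v\in V$. It describes the requirement $\lambda_{\bar p}\colon v\mapsto U(a_v,k_v)$. By a disjunction over the $m+1$ values of $k_v$, the conditions $x\in U(a_v,k_v)$ and $x\le a_v+te_{k_v}$ are quantifier-free linear formulas of polynomial size.

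\medskip\noindent\textbf{Consistent plays.}
Define
\[
\mathsf{Cons}_w(\bar p,s)\ :=\ \exists S\ \Big(\mathsf{Play}_w(S,s)\wedge\bigwedge_{v\in V}\big(v\notin S\ \vee\ \Phi_{i(v)}(s)\in U(a_v,k_v)\big)\Big).
\]
This formula holds exactly when $s$ is the signature of a $\lambda_{\bar p}$-consistent play from $w$. Indeed, for such a play one can take $S=\Occ(\pi)$. Conversely, the play provided by Lemma~\ref{lm:plays} is consistent by prefix-independence.

\medskip\noindent\textbf{Stable requirements.}
For each edge $vw$, define
\[
\varphi_{vw}(\bar p,t)\ :=\ \exists s'\ \big(\mathsf{Cons}_w(\bar p,s')\wedge\Phi_{i(v)}(s')\le a_v+te_{k_v}\big).
\]
The cut $\lambda_{\bar p}(v)$ is the upward closure of $\{a_v+te_{k_v}\mid t>0\}$. Hence $\lambda_{\bar p}$ is stable if and only if $\varphi_{vw}(\bar p,t)$ holds for all edges $vw$ and all $t>0$. Since $a_v+te_{k_v}$ is nondecreasing in $t$, it is equivalent to ask this for all sufficiently small $t>0$. By Lemma~\ref{lm:small}, stability is therefore expressed by $\bigwedge_{vw\in E}\varphi^+_{vw}(\bar p)$.

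\medskip\noindent\textbf{The formula.}
Let
\[
\Theta(s)\ :=\ \exists\bar p\ \Big(\mathsf{Cons}_{v_0}(\bar p,s)\wedge\bigwedge_{vw\in E}\varphi^+_{vw}(\bar p)\Big).
\]
In all these definitions, quantifiers are existential and occur under no negation, so they can be moved to the front. Thus $\Theta$ is a linear formula, computable in polynomial time.

If $\Theta(s)$ holds, then $s$ is the signature of a play from $v_0$ that is consistent with a stable requirement. That play is a weak SPE outcome by Theorem~\ref{thm:char}.

Conversely, the outcome of a weak SPE is consistent with the stable requirement~\eqref{eq:lambda}. Each value of that requirement is the upward closure of a set that is nonempty, since every vertex is reachable, and bounded. By Lemma~\ref{lm:cuts}, the requirement has the form $\lambda_{\bar p}$. So the signature of the outcome satisfies $\Theta$.

Finally, the payoff vectors $x$ are defined by $\exists s\,(\Theta(s)\wedge x=\Phi(s))$. An instance of constrained existence is positive exactly when $\Theta(s)\wedge\Psi(s)\ge0$ is satisfiable.
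\end{proof}

\subsection{Two limits}

Theorem~\ref{thm:main} has no counterpart for NEs or SPEs. This follows directly from known results.

\begin{proposition}
Constrained existence of NEs and of SPEs is undecidable in two-player semilinear games.
\end{proposition}

\begin{proof}
Consider two-player games on finite graphs in which the objective of player $1$ is a Boolean combination of threshold conditions on inferior and superior mean payoffs. Velner~\cite{Velner} proved it undecidable whether player $1$ has a winning strategy in such a game. Assign the payoffs $(1,0)$ to the plays that meet the objective, and $(0,1)$ to the others. The resulting game is semilinear. It has an SPE, as does every game with Borel win--lose objectives~\cite{Ummels}.

If player $1$ has a winning strategy, then every NE, including that SPE, has payoffs $(1,0)$. Conversely, in an NE with payoffs $(1,0)$, player $2$ has no profitable deviation, so the strategy of player $1$ is winning.
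\end{proof}

Nor does decidability extend to all the usual prefix-linear games. In a \emph{total-payoff game}, each player receives the limit inferior of the partial sums of their rewards. We use a standard style of counter encoding; see~\cite{BRVverif} for undecidability results in energy games.

\begin{proposition}
Existence of a weak SPE that meets interval constraints is undecidable in total-payoff games with six players.
\end{proposition}

\begin{proof}
Take a deterministic two-counter machine that starts with empty counters and empties them before halting. The players are a referee, an observer, and two players $j^+$ and $j^-$ for each counter $j$. The graph follows the control graph of the machine, and the referee chooses the branch of each test. Rewards not mentioned below are zero.

An increment of $j$ pays $-1$ to $j^+$ and $1$ to $j^-$, and a decrement does the opposite. Each decrement of $j$ is followed by a \emph{check} of $j^+$, and each zero branch for $j$ contains a check of $j^-$. In a check, the checked player either quits to a sink or hands over to the referee. The referee then either resumes the simulation or moves to the sink by an edge that pays the checked player $-1$. Halting leads to the sink by an edge that pays the observer $1$. We ask that the observer get $1$ and all other players get $0$.

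A play that meets this constraint reaches the halting instruction. At each point, its suffix pays $\pm c_j$ to $j^\pm$, where $c_j$ is the number of increments minus the number of decrements of $j$ so far. If the play is a weak SPE outcome, then no checked player gains by quitting. So $c_j\ge0$ after each decrement, and $c_j\le0$ on each zero branch. The play is then the run of the machine, which halts.

Conversely, if the machine halts, let the players follow its run. After any history that has left the run, let checked players quit, and let the referee move to the sink whenever possible. The inequalities of Proposition~\ref{prop:oneshot} hold, and the outcome meets the constraint.
\end{proof}

\section{Mean-payoff games with two players}\label{sec:two}

For parity objectives, constrained existence of weak SPEs takes polynomial time once the number of players is fixed~\cite{BBGR}. We now show that mean-payoff games behave differently, because the requirements of two players can evaluate a monotone circuit over the reals.

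\subsection{Layered systems}

A \emph{layered system} has a finite set of nodes, partitioned into layers $N_0,\dots,N_{L-1}$. The number $L$ is even and at least $6$, and indices are taken modulo $L$. Each node $u$ carries a nondecreasing rational affine map $f_u$ whose graph meets $[0,1]^2$. Each node $v\in N_{\ell+1}$ carries a nonempty family $\CC_v$ of nonempty subsets of $N_\ell$. For a real vector $z$ indexed by the nodes, put
\[
F_v(z)=\max_{C\in\CC_v}\min_{u\in C}f_u(z_u).
\]
Let $z$ have its entries in $[0,1]$. It is a \emph{solution} if $z_v\ge F_v(z)$ and $f_v(z_v)\in[0,1]$ for all $v$. It is a \emph{capped solution} if $z_v\ge\min\{1,F_v(z)\}$ for all $v$.

\subsection{From systems to games}

\begin{lemma}\label{lm:embed}
Given a layered system, a node $\iota\in N_0$ and a rational $\theta\in[0,1)$, one can construct in polynomial time a two-player mean-payoff game with an interval constraint such that:
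\begin{enumerate}
\item[(a)] if the system has a solution with $z_\iota\le\theta$, then some weak SPE meets the constraint;
\item[(b)] if some weak SPE meets the constraint, then the system has a capped solution with $z_\iota\le\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{The game.}
The players are $0$ and $1$, and we write $i_\ell=\ell\bmod2$. Let $\alpha_0,\dots,\alpha_{L-1}$ enumerate $3,6,\dots,3L$, with $\alpha_0$ and $\alpha_3$ the two largest. Write $[s,t]_\ell$ for the vector that gives $\alpha_\ell+s$ to player $i_\ell$ and $\alpha_{\ell+1}+t$ to player $i_{\ell+1}$. For a node $u$, let $[s_u^0,s_u^1]$ be the nonempty interval $\{s\in[0,1]\mid f_u(s)\in[0,1]\}$.

The table lists the vertices of \emph{level $\ell$}. There, $u$ ranges over $N_\ell$, and $C$ over the subsets of $N_\ell$ that occur in some family. The reward of a vertex is placed on all its outgoing edges.
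\[
\begin{array}{l|l|l|l}
\text{vertex}&\text{owner}&\text{successors}&\text{reward}\\\hline
m_C&i_\ell&p_\ell\text{, and }d_u\text{ for each }u\in C&[0,1]_\ell\\
d_u&i_{\ell+1}&d_u,\ u,\ q_\ell&[0,1]_\ell\\
u&i_\ell&u^0\text{, and }m_{C'}\text{ for each }C'\in\CC_u&[0,1]_\ell\\
u^b\ (b=0,1)&i_\ell&u^0,\ u^1&[s_u^b,f_u(s_u^b)]_\ell\\
p_\ell&i_\ell&p_\ell&[0,1]_\ell\\
q_\ell&i_\ell&q_\ell&[-1,0]_\ell
\end{array}
\]
The only edges that change level are the edges $um_{C'}$, and they go from level $\ell$ to level $\ell-1$. The initial vertex is $\iota$. The constraint is $\mu_0\le\alpha_0+\theta$, the other bounds being chosen so that every play meets them.

Since $f_u$ is nondecreasing, the reward of $u^1$ is at least that of $u^0$ for both players. For a play that ends in $\{u^0,u^1\}$, both payoffs are thus determined by the lower frequency of $u^1$. The payoff vectors of these plays are exactly the vectors $[s,f_u(s)]_\ell$ with $s\in[s_u^0,s_u^1]$.

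\medskip\noindent\textbf{Proof of (a).}
Let $z$ be a solution with $z_\iota\le\theta$. Consider the requirement $y\mapsto[\tau(y),+\infty)$, where, at level $\ell$,
\begin{gather*}
\tau(u)=\alpha_\ell+z_u,\qquad\tau(d_u)=\alpha_{\ell+1}+f_u(z_u),\qquad\tau(u^b)=\alpha_\ell+s_u^0,\\
\tau(m_C)=\tau(p_\ell)=\alpha_\ell,\qquad\tau(q_\ell)=\alpha_\ell-1.
\end{gather*}
We have $z_u\in[s_u^0,s_u^1]$, so there is a play $\rho_u$ that starts with $uu^0$ and has payoff $[z_u,f_u(z_u)]_\ell$. The plays $\rho_u$ and $d_u\rho_u$ are consistent, and so is $m_Cd_u\rho_u$ for $u\in C$.

To prove stability, we give for each edge $yy'$ a consistent play from $y'$ that pays the owner of $y$ at most $\tau(y)$.
\begin{itemize}
\item For an edge into $u^0$ or $u^1$, continue with $(u^0)^\omega$. It pays player $i_\ell$ the amount $\alpha_\ell+s_u^0\le\tau(u)$.
\item For an edge into $p_\ell$ or $q_\ell$, use the only play. For the edge $d_uq_\ell$, this works because $f_u(z_u)\ge0$.
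\item For the edges $d_uu$ and $d_ud_u$, use $\rho_u$ and $d_u\rho_u$ respectively.
\item For an edge $m_Cd_u$, use $d_u^\omega$. It pays $\alpha_\ell$ to player $i_\ell$, and is consistent because $f_u(z_u)\le1$.
\item For an edge $vm_C$, choose $u\in C$ with $f_u(z_u)\le z_v$, and use $m_Cd_u\rho_u$.
\end{itemize}
By Theorem~\ref{thm:char}, the play $\rho_\iota$ is a weak SPE outcome. It meets the constraint.

\medskip\noindent\textbf{Proof of (b).}
By Theorem~\ref{thm:char}, some play from $\iota$ meets the constraint and is consistent with a stable requirement $\lambda$. Put $\tau(y)=\inf\lambda(y)$, with $\inf\emptyset=+\infty$. Stability on the edges $uu^0$, $m_Cp_\ell$ and $d_uq_\ell$ gives, at level $\ell$,
\begin{equation}\label{eq:bounds}
\tau(u)\ge\alpha_\ell,\qquad\tau(m_C)\ge\alpha_\ell,\qquad\tau(d_u)\ge\alpha_{\ell+1}.
\end{equation}
For $u\in N_\ell$, define $z_u=\min\{1,\tau(u)-\alpha_\ell\}\in[0,1]$. Then $z_\iota\le\theta$.

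We first note that no consistent play visits a vertex of the form $m_C$ in every level. By~\eqref{eq:bounds} at levels $0$ and $3$, its two payoffs would sum to at least $\alpha_0+\alpha_3$. However, $\{\ell,\ell+1\}\ne\{0,3\}$ for every $\ell$. So the coordinates of each reward vector of level $\ell$ sum to at most $\alpha_\ell+\alpha_{\ell+1}+2\le\alpha_0+\alpha_3-1$, and the sum of the two payoffs obeys the same bound.

Now let $v\in N_{\ell+1}$ satisfy $z_v<1$, let $C\in\CC_v$, and let $c\in(z_v,1)$. Write $j=i_{\ell+1}$. Since $\alpha_{\ell+1}+c\in\lambda(v)$, there is a consistent play $\chi$ from $m_C$ with $\mu_j(\chi)\le\alpha_{\ell+1}+c$. Its second vertex is not $p_\ell$, which pays $j$ the amount $\alpha_{\ell+1}+1$. It is therefore $d_u$ for some $u\in C$, and~\eqref{eq:bounds} yields
\begin{equation}\label{eq:window}
\alpha_{\ell+1}\le\mu_j(\chi)\le\alpha_{\ell+1}+c.
\end{equation}

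By the previous observation, $\chi$ changes level at most $L-2$ times. So it ends in a level $\ell'\neq\ell+1$, and $\ell'=\ell$ only if it never changes level. The rewards of $j$ in level $\ell'$ all lie within distance $1$ of a single number, which is $\alpha_{\ell'}$ or $\alpha_{\ell'+1}$. By~\eqref{eq:window}, that number is within distance $2$ of $\alpha_{\ell+1}$, and hence equal to it. It follows that $\ell'=\ell$, and $\chi$ stays in level $\ell$.

The play $\chi$ does not remain in $d_u$ forever, by~\eqref{eq:window}. It does not end in $q_\ell$, which pays player $i_\ell$ less than $\tau(m_C)$. So it goes through $u$, and has payoff $[s,f_u(s)]_\ell$ for some $s$. Consistency at $u$ gives $s\ge z_u$, whence $c\ge f_u(s)\ge f_u(z_u)$.

We have shown that $c\ge\min_{u\in C}f_u(z_u)$ for every $c\in(z_v,1)$ and every $C\in\CC_v$. Thus $z_v\ge F_v(z)$ whenever $z_v<1$, and $z$ is a capped solution.
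\end{proof}

\subsection{From formulas to systems}

Related hardness results are known for least fixed points of monotone functions~\cite{EPRY} and for linear equations with minima and maxima~\cite{CLSS}. We give a direct reduction suited to layered systems. It reads bits from a real number by iterating a tent map, and avoids negation by carrying each quantity together with its opposite. Both devices are classical.

\begin{lemma}\label{lm:sat}
Given a propositional formula in conjunctive normal form, one can construct in polynomial time a layered system, a node $\iota\in N_0$ and a rational $\theta\in[0,1)$ with the following properties. If the formula is satisfiable, then there is a solution with $z_\iota\le\theta$. If there is a capped solution with $z_\iota\le\theta$, then the formula is satisfiable.
\end{lemma}

\begin{proof}
Let the variables be $X_1,\dots,X_n$. We may assume that there is at least one clause and that no clause is empty. Put $\delta=2^{-n-1}$ and $\theta=1-\delta$.

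\medskip\noindent\textbf{A function of one variable.}
For $x\in[0,1]$, define
\[
y_1=x-\tfrac12,\qquad y_{k+1}=|y_k|-2^{-k-1}.
\]
By induction, $|y_k|\le2^{-k}$. Let $y(X_k)=y_k$ and $y(\neg X_k)=-y_k$, and set
\[
g(x)=\max\Big\{0,\ \delta+\max_{\text{clauses }D}\ \min_{\xi\in D}\big(-y(\xi)\big)\Big\}.
\]
If $g(x)=0$, then each clause has a literal $\xi$ with $y(\xi)>0$. Making $X_k$ true exactly when $y_k>0$ then satisfies the formula.

Conversely, take a satisfying assignment, written as signs $\varepsilon_k\in\{-1,1\}$. Put $y_{n+1}=0$, and $y_k=\varepsilon_k(y_{k+1}+2^{-k-1})$ for $k=n,\dots,1$. Downward induction gives $\delta\le\varepsilon_ky_k\le2^{-k}-\delta$. The number $x=y_1+\frac12$ therefore lies in $[0,\theta]$, generates this same sequence, and satisfies $g(x)=0$.

\medskip\noindent\textbf{A monotone circuit.}
For a function $y$ of $x$, write $\widehat y=(1+x+y)/3$. This encoding commutes with minima and maxima, and adding a constant $c$ to $y$ adds $c/3$ to $\widehat y$. The functions
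\[
\widehat{y_1}=\tfrac16+\tfrac23x,\qquad\widehat{-y_1}=\tfrac12,\qquad\widehat0=\tfrac13+\tfrac13x
\]
are nondecreasing and affine in $x$. Moreover,
\[
y_{k+1}=\max\{y_k,-y_k\}-2^{-k-1},\qquad-y_{k+1}=\min\{y_k,-y_k\}+2^{-k-1}.
\]
Hence $\widehat g$ is computed from $x$ by a circuit of polynomial size whose gates are minima, maxima and unary nondecreasing affine maps. All the encoded functions have absolute value at most $1$, so every gate takes its values in $[0,1]$ when $x\in[0,1]$. Add a final gate $o$ that applies $s\mapsto3s-1$ to $\widehat g$. Its output is $x+g(x)$.

\medskip\noindent\textbf{The system.}
Insert identity gates so that every wire joins consecutive layers, with the input $\iota$ alone in layer $0$, the gate $o$ alone in layer $L-1$, and $L\ge6$ even. The nodes are the gates and the input.

For a minimum gate, the family consists of the set of its inputs. For any other gate, it consists of the singletons of its inputs. The map $f_u$ is the map applied by $u$ if $u$ is a unary gate, and the identity for all other nodes. Its graph meets $[0,1]^2$. Finally, close the cycle by setting $\CC_\iota=\{\{o\}\}$.

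For $x\in[0,1]$, define $z^x$ layer by layer, by $z^x_\iota=x$ and $z^x_v=F_v(z^x)$ for $v\ne\iota$. All entries of $z^x$ lie in $[0,1]$. So does $f_u(z^x_u)$ for $u\ne o$, while $f_o(z^x_o)=x+g(x)$. If the formula is satisfiable, choose $x\le\theta$ with $g(x)=0$. Then $z^x$ is a solution.

Conversely, let $z$ be a capped solution with $x=z_\iota\le\theta$. By monotonicity and induction on the layers, $z\ge z^x$ coordinatewise. The inequality at $\iota$ then gives $x\ge\min\{1,x+g(x)\}$. Since $x<1$, we get $g(x)=0$, and the formula is satisfiable.
\end{proof}

\subsection{Conclusion}

\begin{theorem}\label{thm:two}
In mean-payoff games with rewards in binary and interval constraints, constrained existence of weak SPEs is $\NP$-complete for every fixed number of players greater than or equal to two. With one player, it is solvable in polynomial time.
\end{theorem}

\begin{proof}
Membership follows from Theorem~\ref{thm:main}. Lemmas~\ref{lm:sat} and~\ref{lm:embed} reduce satisfiability to the two-player case, and one may add players who own no vertex.

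Suppose that there is one player. For each bottom strongly connected component, consider its least cycle mean, and let $b(v)$ be the greatest of these numbers over the components reachable from $v$. The function $b$ does not increase along edges. From each vertex $w$, some play has payoff $b(w)$, and that play is consistent with the requirement $v\mapsto[b(v),+\infty)$. This requirement is therefore stable. So every play from $v_0$ with payoff at least $b(v_0)$ is a weak SPE outcome.

No other play is one, since the player can reach, by a finite deviation, a component in which every play pays at least $b(v_0)$.

The payoffs of the plays from $v_0$ form a union of intervals, one for each reachable component that contains a cycle, running from its least to its greatest cycle mean. All these means are computable in polynomial time~\cite{Karp}, which settles the problem.
\end{proof}

\section{Discussion}

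For parity and mean-payoff objectives, constrained existence has the same complexity for weak SPEs as for SPEs~\cite{Brice}. Semilinear objectives separate the two notions: the first problem is $\NP$-complete and the second is undecidable. A punishment in a weak SPE is a single play, so it is enough to describe which plays exist, and no zero-sum game has to be solved.

Our proofs use the total order on payoffs twice, in Proposition~\ref{prop:oneshot} and in Lemma~\ref{lm:cuts}. We leave open whether constrained existence of weak SPEs is decidable when players compare vectors of mean payoffs by Pareto dominance.

\end{document}
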